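\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Gs}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm d}
\DeclareMathOperator{\spt}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title[Wasserstein-Fisher-Rao transport between Gaussians]{Regularity and tearing of Wasserstein-Fisher-Rao transport between Gaussian measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimal transport between Gaussian measures is affine for the quadratic cost. We show that for the Wasserstein-Fisher-Rao (Hellinger-Kantorovich) metric it can be discontinuous, and that the geodesic can vanish on an open set at every intermediate time. For two explicit centered Gaussians in the plane, this hole contains their common center. Our main result concerns commuting covariance matrices whose difference has rank at least three: some choice of the means and of the length scale produces a hole if and only if the difference is indefinite. The regular half needs neither restriction. If $V_0,V_1$ are smooth and $D^2V_0\le A\le D^2V_1$ for a constant matrix $A$, the optimal map between the finite measures $e^{-V_0}\ud x$ and $e^{-V_1}\ud x$ is a smooth diffeomorphism, although the Ma-Trudinger-Wang condition fails.
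\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The Wasserstein-Fisher-Rao (WFR) metric, or Hellinger-Kantorovich distance, was introduced independently in \cite{CPSV,KMV,LMS} to compare positive measures of different masses. It depends on a length $\delta>0$. Along its geodesics mass is both displaced and rescaled, and it never travels farther than $\pi\delta/2$. Its static form is a transport problem with cost $-\log\cos^2(|x-y|/\delta)$ and Kullback-Leibler penalties on the marginals. The same penalties with the quadratic cost give the Gaussian-Hellinger distance.

Gallou\"et, Ghezzi and Vialard \cite{GGV} reduced the regularity of such problems to that of standard optimal transport with the same cost. This gives smooth Gaussian-Hellinger maps for smooth positive densities on bounded convex domains. For the WFR cost on $\R^n$, $n\ge2$, they found that the weak Ma-Trudinger-Wang (MTW) condition \cite{MTW} fails. Since the work of Loeper \cite{Loe}, such a failure is known to produce discontinuous maps between some smooth positive densities. These densities, however, are built for the purpose by concentrating mass near a few points. One may still hope that the regularity theory of \cite{GGV} extends to the Euclidean WFR metric for well-behaved data, for instance log-concave ones.

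Gaussian measures are the first test. With the quadratic cost, the unbalanced problem between Gaussians is solved by an affine map \cite{NGK,YZ}; see \cite{JMPC} for its entropic regularization. The WFR gradient flow of the entropy relative to a Gaussian also preserves Gaussians \cite{LMTZ}. The structure of WFR geodesics for general measures is described in \cite{LMS2}, but we know of no earlier result on the continuity of the WFR map between two general Gaussians.

\textbf{Contributions and structure of the article.}
We show that regularity fails already for Gaussians, and we locate the threshold for a large class of covariances. Section~\ref{SecPot} collects the tools. In Section~\ref{SecReg} we prove that the WFR map between smooth positive densities is a smooth diffeomorphism under the hypothesis of Caffarelli's contraction theorem \cite{Caf} (Theorem~\ref{ThReg}). This covers all Gaussians whose covariances satisfy $\Sigma_1\le\Sigma_0$ or $\Sigma_0\le\Sigma_1$. In Section~\ref{SecCenter} we give two centered, very eccentric Gaussians in the plane whose geodesic vanishes near the origin at all intermediate times (Theorem~\ref{ThCenter}).

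Our main result, Theorem~\ref{ThMain} in Section~\ref{SecMain}, shows that no eccentricity is needed. If $\Sigma_0,\Sigma_1$ commute and $\Sigma_0-\Sigma_1$ is indefinite of rank at least three, then for suitable means and all large $\delta$ the geodesic has a hole and the optimal map is discontinuous. One may take $\Sigma_0=I$ and $\Sigma_1=\diag(1+\eps,1-\eps,1-\eps)$ with any $\eps\in(0,1)$. The means are proportional to $\delta$, and the singular point that we exhibit lies far in the tails. Thus, among commuting pairs with difference of rank at least three, Caffarelli's hypothesis is exactly the condition for regularity for all means and length scales.

\section{Potentials and geodesics of the Wasserstein-Fisher-Rao metric}\label{SecPot}

\subsection{Dual potentials and the Monge-Amp\`ere equation}

Throughout, $\rho_i=e^{-V_i}\ud x$, $i=0,1$, are finite measures on $\R^n$ with $V_i$ smooth. Set $r=\pi\delta/2$ and
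\[
k(w)=-\log\cos(|w|/\delta)\ \text{ if }|w|<r,\qquad k(w)=+\infty\ \text{ otherwise}.
\]
Up to normalization, the squared WFR distance is
\begin{equation}\label{EqPrimal}
\min_{\gamma\ge0}\ \KL(\gamma_0,\rho_0)+\KL(\gamma_1,\rho_1)+2\int k(y-x)\ud\gamma(x,y),
\end{equation}
where $\gamma_0,\gamma_1$ are the marginals of $\gamma$ and $\KL(\sigma\rho,\rho)=\int(\sigma\log\sigma-\sigma+1)\ud\rho$. The inverse of $\nabla k$ is the smooth map
\[
E(p)=\delta\arctan(\delta|p|)\,\frac p{|p|},
\]
which satisfies $|E|<r$, $0<DE\le\delta^2I$ and $e^{2k(E(p))}=1+\delta^2|p|^2$. We write $f^c(y)=\sup_x\,[-k(y-x)-f(x)]$.

The next statement is a form of known results \cite{LMS,GGV}. In the notation of \cite{GGV}, $(u,v)=(-z_0/2,-z_1/2)$.

\begin{proposition}\label{PrPot}
There are locally semiconvex functions $u=v^c$ and $v=u^c$, and a minimizer $\gamma$ of \eqref{EqPrimal}, such that $\gamma_0=e^{2u}\rho_0$, $\gamma_1=e^{2v}\rho_1$, and $\gamma$ is concentrated on the closed set
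\[
\Gamma=\{(x,y):u(x)+v(y)+k(y-x)=0\}.
\]
The plan $\gamma$ is induced by the map $T(x)=x+E(\nabla u(x))$. Almost everywhere, $D^2u+DE(\nabla u)^{-1}>0$ and
\begin{equation}\label{EqMA}
\log\det\big(I+DE(\nabla u)D^2u\big)=4u+\log(1+\delta^2|\nabla u|^2)+V_1(x+E(\nabla u))-V_0(x).
\end{equation}
\end{proposition}

\begin{proof}
By \cite[Theorems 6.2 and 6.3]{LMS}, a minimizer exists, and every minimizer has the following properties. Its marginals $\gamma_i=\sigma_i\rho_i$ are concentrated on Borel sets $A_i$ where $0<\sigma_i<\infty$, and $\sigma_0(x)\sigma_1(y)\ge e^{-2k(y-x)}$ on $A_0\times A_1$, with equality $\gamma$-a.e. Moreover $\sigma_i>0$ a.e. Otherwise, as the entropy has slope $-\infty$ at $0$, adding a small product measure supported near the diagonal would decrease \eqref{EqPrimal}. So $A_0,A_1$ are dense, and $\log\sigma_1$ is locally bounded below on $A_1$.

Set $u(x)=\sup_{y\in A_1}[-k(y-x)-\frac12\log\sigma_1(y)]$ and $v=u^c$. Since $e^{-k}$ is Lipschitz and semiconvex, $u$ and $v$ are finite and locally semiconvex. We have $2u\le\log\sigma_0$ on $A_0$ and $2v\le\log\sigma_1$ on $A_1$. It follows that $u=v^c$, that $\gamma$ is concentrated on $\Gamma$, and that both inequalities are equalities a.e.

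Every $x$ has a partner $y$ with $(x,y)\in\Gamma$, and $x$ minimizes $u+k(y-\cdot)$. This gives $y=T(x)$ where $u$ is differentiable, and $D^2u+DE(\nabla u)^{-1}\ge0$ where it is twice differentiable. By the same argument for $v$, the map $T$ is injective outside a null set. The Jacobian equation \cite[Lemma 5.5.3]{AGS}, with $v(T(x))=-u(x)-k(T(x)-x)$, gives $\det DT>0$ and \eqref{EqMA}.
\end{proof}

\subsection{Two comparison lemmas}

\begin{lemma}[Comparison of masses]\label{LemComp}
Let $\tilde u$ be continuous and $\tilde v=\tilde u^c$. Let $\tilde T$ be a Borel map such that $\tilde u(x)+\tilde v(\tilde T(x))+k(\tilde T(x)-x)=0$ a.e. If $\tilde T_*(e^{2\tilde u}\rho_0)\le e^{2\tilde v}\rho_1$, then $\tilde u\le u$.
\end{lemma}

\begin{proof}
Let $S_0=\{\tilde u>u\}$ and $S_1=\{\tilde v<v\}$. For a.e. $x\in S_0$ we have $\tilde T(x)\in S_1$. If $(x,y)\in\Gamma$ and $y\in S_1$, then $x\in S_0$. Hence
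\[
\int_{S_0}e^{2\tilde u}\ud\rho_0\le\int_{S_1}e^{2\tilde v}\ud\rho_1\le\int_{S_1}e^{2v}\ud\rho_1\le\int_{S_0}e^{2u}\ud\rho_0<\infty,
\]
and the open set $S_0$ is empty.
\end{proof}

Applied to both potentials, the lemma shows that $u,v,\gamma$ are unique, so they inherit the symmetries of the data. It also shows that multiplying $\rho_0,\rho_1$ by positive constants only adds opposite constants to $u,v$. This leaves $\Gamma$ and $T$ unchanged.

We use Jensen's lemma \cite[Appendix]{CIL} in the following form. If a semiconvex function $f$ has a local maximum at $z$, then outside any prescribed null set there are points $z_j\to z$ of twice differentiability with $\nabla f(z_j)\to0$ and $D^2f(z_j)\le o(1)I$.

\begin{lemma}[Test functions]\label{LemTest}
If $\varphi$ is $C^2$ and $u-\varphi$ has a local maximum at $x$, then
\begin{equation}\label{EqTest}
4u(x)\le V_0(x)-V_1\big(x+E(\nabla\varphi(x))\big)+n\log\big(1+\delta^2\|D^2\varphi(x)\|\big).
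\end{equation}
Consequently, for every $x_0$ and $\eps>0$,
\begin{equation}\label{EqCrude}
4u(x_0)\le C(n,\delta,\eps)+\max_{|x-x_0|\le\eps,\ |w|\le r}\big[V_0(x)-V_1(x+w)\big].
\end{equation}
\end{lemma}

\begin{proof}
Evaluate \eqref{EqMA} at the points given by Jensen's lemma for $u-\varphi$. There the eigenvalues of $I+DE(\nabla u)D^2u$ are positive and at most $1+\delta^2\|D^2\varphi(x)\|+o(1)$, which proves \eqref{EqTest}. For \eqref{EqCrude}, maximize $u-\varphi$ over $\{|x-x_0|<\eps\}$ with $\varphi=(\eps^2-|x-x_0|^2)^{-1}$. The last term of \eqref{EqTest} is then at most $4\varphi(x)+C(n,\delta,\eps)$.
\end{proof}

\subsection{Geodesics and symmetries}

For $(x,y)\in\Gamma$ and $s\in[0,1]$, set
\[
\zeta_s=(1-s)e^{-u(x)}+se^{-v(y)+i|y-x|/\delta}\in\mathbb C,\qquad
Z_s(x,y)=x+\delta\arg(\zeta_s)\frac{y-x}{|y-x|},
\]
with $Z_s(x,x)=x$. The WFR geodesic from $\rho_0$ to $\rho_1$ is the projection of the displacement interpolation on the cone over $\R^n$, namely $\rho_s=(Z_s)_*(|\zeta_s|^2\gamma)$; see \cite[Section 8]{LMS} and \cite{LMS2}. The map $Z_s$ is continuous and proper on $\Gamma$, so $Z_s(\Gamma)$ is a closed set containing $\spt\rho_s$.

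\begin{definition}
The geodesic is \emph{torn} if $\spt\rho_s\ne\R^n$ for every $s\in(0,1)$.
\end{definition}

\begin{lemma}\label{LemGeo}
Let $s\in(0,1)$.
\begin{itemize}
\item[(i)] If $T$ has a continuous representative, then $\spt\rho_s=\R^n$.
\item[(ii)] Let $L$ be the origin or a coordinate axis. Assume that $V_0,V_1$ are even in each coordinate that vanishes on $L$. If $L\subset\spt\rho_s$, then for every $x_*\in L$ there is $y\in L$ with $(x_*,y)\in\Gamma$.
\end{itemize}
\end{lemma}

In particular, if the geodesic is torn, then neither $T$ nor the optimal map from $\rho_1$ to $\rho_0$ has a continuous representative, and neither potential is $C^1$.

\begin{proof}
(i) The graph of $T$ lies in $\spt\gamma$. The map $x\mapsto Z_s(x,T(x))$ is continuous and within distance $r$ of the identity, hence onto by Brouwer's theorem.

(ii) Let $x_j$ be a coordinate that vanishes on $L$. If $(x,y)\in\Gamma$, then $x_jy_j\ge0$, since otherwise reflecting $x$ would make $u+v+k$ negative. As $Z_s(x,y)$ is a convex combination of $x,y$ with positive weights, it belongs to $L$ only if $x,y\in L$. Therefore $Z_s(\Gamma\cap L^2)=L$. This settles the case $L=\{0\}$.

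Suppose that $L\simeq\R$ and that $x_*$ has no partner in $L$. The images under $Z_s$ of the parts $\{x<x_*\}$ and $\{x>x_*\}$ of $\Gamma\cap L^2$ are closed, nonempty, and cover $L$. So two pairs $(x,y)$, $(x',y')$ with $x<x'$ have the same image. Set $P=e^{-u(x)+ix/\delta}$ and $R=e^{-v(y)+iy/\delta}$, and define $P',R'$ likewise. For some $\lambda>0$,
\[
(1-s)(P-\lambda P')+s(R-\lambda R')=0 .
\]
The four points are at mutual distances less than $\pi\delta$. Hence $\langle P,R\rangle=\langle P',R'\rangle=1$ and $\langle P,R'\rangle,\langle P',R\rangle\le1$. It follows that $\langle P-\lambda P',R-\lambda R'\rangle\ge(1-\lambda)^2\ge0$. This forces $P=\lambda P'$, hence $x=x'$, a contradiction.
\end{proof}

\section{Regularity under Caffarelli's hypothesis}\label{SecReg}

For balanced transport with the quadratic cost, the concavity in the next statement is Caffarelli's contraction theorem \cite{Caf}; see \cite{Val} for matrix versions. The proof uses an envelope, in the spirit of Alvarez, Lasry and Lions \cite{ALL}. It compares the equation only at points with equal gradients, which is why the MTW tensor does not appear.

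\begin{theorem}\label{ThReg}
Assume that $D^2V_0\le A\le D^2V_1$ on $\R^n$ for a constant symmetric matrix $A$. Then, for every $\delta>0$, the potentials $u,v$ are smooth, $u$ is concave, and $T$ is a smooth diffeomorphism of $\R^n$. The eigenvalues of $DT$ lie in $(0,1]$.
\end{theorem}

\begin{proof}
\textbf{Step 1: concavity when $D^2V_1\ge A+2\eps I$.}
In this case $V_0(x)-V_1(x+w)\le C(1+|x|)-\eps|x|^2$ for $|w|\le r$, so $u\to-\infty$ at infinity by \eqref{EqCrude}. Thus
\[
\tilde u(x)=\max_{e\in\R^n}\tfrac12\big(u(x+e)+u(x-e)\big)
\]
is attained with $e$ locally bounded, and $\tilde u$ is locally semiconvex. Set $\tilde v=\tilde u^c$.

Let $e$ be a maximizer at $x$. By semiconvexity, $u$ is differentiable at $x+e$ and $x-e$, with the same gradient $p$. Both functions $z\mapsto u(x\pm e+z)+k(E(p)-z)$ are minimal at $z=0$, hence so is $z\mapsto\tilde u(x+z)+k(E(p)-z)$. Therefore $\tilde T(x)=x+E(\nabla\tilde u(x))$ satisfies the contact condition of Lemma~\ref{LemComp}.

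Suppose that $\tilde u$ is twice differentiable at $x$. Let $\varphi$ be its Taylor polynomial of order two plus $\eta|\cdot-x|^2$, with $\eta>0$. The function
\[
(x^+,x^-)\mapsto\tfrac12\big(u(x^+)+u(x^-)\big)-\varphi\big(\tfrac12(x^++x^-)\big)
\]
has a local maximum at $(x+e,x-e)$. Jensen's lemma gives points $x_j^\pm\to x\pm e$ where \eqref{EqMA} holds, with $\nabla u(x_j^\pm)\to p$ and
\[
\tfrac12\big(D^2u(x_j^+)+D^2u(x_j^-)\big)\le D^2\varphi+o(1)I .
\]
These Hessians are bounded below, hence bounded. Pass to the limit along a subsequence, use that $\log\det$ is concave and increasing on positive matrices, and let $\eta\to0$. Since $z\mapsto V_1(z+E(p))-V_0(z)$ is convex, we obtain
\[
\log\det D\tilde T(x)\ge4\tilde u(x)+\log(1+\delta^2|p|^2)+V_1(\tilde T(x))-V_0(x).
\]
In other words, $(e^{2\tilde v-V_1}\circ\tilde T)\det D\tilde T\ge e^{2\tilde u-V_0}$ a.e. By the area formula, $\tilde v$ is differentiable at $\tilde T(x)$ for a.e. $x$, so $\tilde T$ is injective outside a null set. A second use of the area formula gives $\tilde T_*(e^{2\tilde u}\rho_0)\le e^{2\tilde v}\rho_1$. Lemma~\ref{LemComp} yields $\tilde u\le u$, so $u$ is concave.

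\textbf{Step 2: concavity in general.}
Let $u_\eps,v_\eps$ be the potentials for $V_0$ and $V_1+\eps|\cdot|^2$. By Lemma~\ref{LemComp}, $u_\eps\le u$, hence $v_\eps\ge v$. As $\eps\to0$,
\[
\int e^{2u_\eps}\ud\rho_0=\int e^{2v_\eps-\eps|y|^2}\ud\rho_1\ge\int e^{2v-\eps|y|^2}\ud\rho_1\longrightarrow\int e^{2u}\ud\rho_0 .
\]
So a subsequence of the concave functions $u_\eps$ converges a.e. to the continuous function $u$, which is therefore concave.

\textbf{Step 3: smoothness.}
Being concave and locally semiconvex, $u$ is locally $C^{1,1}$. By \eqref{EqMA}, the positive matrix $D^2u+DE(\nabla u)^{-1}$ is locally bounded, and the logarithm of its determinant is locally Lipschitz. Thus $u$ locally solves a concave, uniformly elliptic equation with Lipschitz dependence on $x$. It does so a.e., hence in the viscosity sense by Jensen's lemma. The Evans-Krylov theorem and its perturbation \cite[Theorems 6.6 and 8.1]{CC} give $u\in C^{2,\alpha}_{\rm loc}$, and Schauder estimates give $u\in C^\infty$.

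The eigenvalues of $DT=I+DE(\nabla u)D^2u$ lie in $(0,1]$. As $|T(x)-x|<r$, the local diffeomorphism $T$ is proper, hence a diffeomorphism. Finally, $v$ is smooth because $v(T(x))=-u(x)-k(T(x)-x)$.
\end{proof}

For Gaussians $\rho_i=\Gs(m_i,\Sigma_i)$, the theorem applies to $(\rho_0,\rho_1)$ if $\Sigma_1\le\Sigma_0$, and to $(\rho_1,\rho_0)$ if $\Sigma_0\le\Sigma_1$. In both cases $T$ is a smooth diffeomorphism. In the second case it need not be Lipschitz, even for measures that are arbitrarily close.

\begin{proposition}
Let $\rho_0=\Gs(0,I)$ and $\rho_1=\Gs(me_2,\diag(\sigma^2,1))$ on $\R^2$, with $m>0$ and $\sigma>1$. For every $\delta>0$,
\[
\liminf_{h\to+\infty}\frac1h\log\det DT(0,h)\ge\delta\arctan(\delta m/4)>0 .
\]
\end{proposition}

\begin{proof}
For each $p_1$ there is $p_2\in(0,m/4)$ with $4p_2+E_2(p)=m$, and $p_2\to m/4$ as $p_1\to\infty$. For such $p$, the function $4\langle p,x\rangle+V_1(x+E(p))-V_0(x)$ is bounded above. So Lemma~\ref{LemComp} applies to $\tilde u=\langle p,x\rangle-C_p$ and $\tilde T=x+E(p)$ when $C_p$ is large. This gives $\liminf_{h\to+\infty}u(0,h)/h\ge m/4$.

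Since $v$ is concave, $u=\sup_w[-v(\cdot+w)-k(w)]$ is convex. It is also even in $x_1$. Hence $\partial_1u(0,h)=0$ and $\lim_{h\to+\infty}\partial_2u(0,h)\ge m/4$. We conclude by \eqref{EqMA}, which gives $\log\det DT\ge4u+(E_2(\nabla u)-m)h-C$ at $(0,h)$.
\end{proof}

\section{A hole at the common center of two Gaussians}\label{SecCenter}

The following example uses the symmetry argument of \cite[Theorem 12.4]{Vil}, where Loeper's counterexample is derived from the failure of Pythagoras' theorem on a saddle surface. For the WFR cost, what fails in the plane is the spherical identity $\cos|x-y|=\cos|x|\cos|y|$ for $x\perp y$. Gaussians turn out to be concentrated enough to detect this.

\begin{theorem}\label{ThCenter}
Let $\rho_0=\Gs(0,\diag(b^2,a^2))$ and $\rho_1=\Gs(0,\diag(a^2,b^2))$ on $\R^2$, with $0<a\le\delta/4$ and $0<b\le a^3/(1000\,\delta^2)$. For every $s\in(0,1)$, the measure $\rho_s$ vanishes on a neighborhood of the origin.
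\end{theorem}

\begin{proof}
By a dilation we take $\delta=1$. By Lemma~\ref{LemGeo}(ii), it suffices to rule out $(0,0)\in\Gamma$. Suppose that it holds. Swapping the coordinates exchanges $\rho_0$ and $\rho_1$, so $u(0)=v(0)=0$. Hence $u,v\ge-k$, and
\begin{equation}\label{EqPyth}
k(y-x)\le k(x)+k(y)\qquad\text{on }\Gamma .
\end{equation}
On $\Gamma$ we have $1\le e^{-u(x)-v(y)}\le\frac12(e^{-2u(x)}+e^{-2v(y)})$, so $\gamma$ has mass at most $1$. Let $K_0=\{|x_1|\le2b,\ a/3\le|x_2|\le2a\}$, and let $K_1$ be its image under the swap. Then $\rho_i(K_i)>0.66$. Since $e^{-2k(x)}\ge1-|x|^2$, we get $\gamma_i(K_i)\ge0.66-a^2-b^2>1/2$. So there is a pair $(x,y)\in\Gamma\cap(K_0\times K_1)$.

Write $k(w)=f(|w|^2)$. The series $f(\tau)=\tau/2+\tau^2/12+\cdots$ has positive coefficients. For $\tau=|x|^2+|y|^2\le9/16$ we have $2f'(\tau)=\tan\sqrt\tau/\sqrt\tau\le5/4$. By \eqref{EqPyth} and the convexity of $f$,
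\[
\tfrac16|x|^2|y|^2\le f(\tau)-f(|x|^2)-f(|y|^2)\le f(\tau)-f(\tau-2\langle x,y\rangle)\le\tfrac54|\langle x,y\rangle| .
\]
Therefore $x_2^2y_1^2\le15\,b\,(|x_2|+|y_1|)$. As $|x_2|,|y_1|\ge a/3$, this gives $b\ge a^3/810$, a contradiction.
\end{proof}

\section{Tearing for unordered covariances}\label{SecMain}

\begin{theorem}\label{ThMain}
Let $\Sigma_0,\Sigma_1$ be commuting positive definite matrices such that $\Sigma_0-\Sigma_1$ is indefinite and has rank at least three. There are $m_0,m_1\in\R^n$ and $\delta_0>0$ such that, for every length $\delta\ge\delta_0$, the WFR geodesic between $\Gs(\delta m_0,\Sigma_0)$ and $\Gs(\delta m_1,\Sigma_1)$ is torn.
\end{theorem}

With Theorem~\ref{ThReg} and Lemma~\ref{LemGeo}(i), this gives the announced characterization.

\begin{corollary}
Let $\Sigma_0,\Sigma_1$ be commuting positive definite matrices whose difference has rank at least three. For Gaussians with these covariances, the following are equivalent:
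\begin{itemize}
\item[(i)] $\Sigma_0\le\Sigma_1$ or $\Sigma_1\le\Sigma_0$;
\item[(ii)] for all means and all $\delta$, the optimal map is a smooth diffeomorphism;
\item[(iii)] for all means and all $\delta$, the optimal map has a continuous representative;
\item[(iv)] for all means and all $\delta$, the geodesic has full support at all times.
\end{itemize}
\end{corollary}

Here is the plan of the proof. In a large deviation limit, the level sets of $u$ become fronts governed by a first order equation. We choose the means and the level so that the front reaches the axis of symmetry tangentially, at a point $x_*$. One negative direction of $\Sigma_0^{-1}-\Sigma_1^{-1}$ produces this tangency. A second one bends the front transversally, so that the superlevel set has a narrow neck at $x_*$. If the geodesic were not torn, Lemma~\ref{LemGeo} would place a ball of radius $r$ inside this neck.

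\subsection{The large deviation limit}

Choose orthonormal coordinates in which $\Sigma_0^{-1}=\diag(\alpha_j)$ and $\Sigma_1^{-1}=\diag(\beta_j)$, and set $l_j=\alpha_j-\beta_j$. Being torn is symmetric in the two measures. After exchanging them if necessary and relabeling, we may assume that
\begin{equation}\label{EqOrder}
l_1=\max_jl_j>0,\qquad l_2,l_3<0,\qquad\beta_1\le\beta_j\ \text{ whenever }l_j=l_1 .
\end{equation}
The cut-off distance $r$ will be fixed small enough. The constants $C$, and those implicit in $O(\cdot)$, depend only on the two matrices. For $N\ge1$ we take $V_i=NQ_i$, where
\[
Q_0(x)=\frac12\sum_j\alpha_jx_j^2+\frac{x_3}r,\qquad Q_1(x)=\frac12\sum_j\beta_jx_j^2+\frac{x_3}r .
\]
Denote by $u_N,v_N,\Gamma_N$ the corresponding potentials and contact set. For $|\nu|\le1$, set
\begin{equation}\label{EqF}
F(x,\nu)=Q_0(x)-Q_1(x+r\nu)=\sum_j\Big(\frac12l_jx_j^2-r\beta_jx_j\nu_j-\frac12r^2\beta_j\nu_j^2\Big)-\nu_3
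\end{equation}
and $F^*(y,\nu)=Q_1(y)-Q_0(y+r\nu)$. Along any given sequence $N\to\infty$, consider the half-relaxed limits of Barles and Perthame \cite{BP},
\[
U(x)=\limsup_{N\to\infty,\ x'\to x}\frac{4u_N(x')}N,\qquad W(y)=\limsup_{N\to\infty,\ y'\to y}\frac{4v_N(y')}N .
\]
They are upper semicontinuous.

\begin{lemma}\label{LemLimit}
The following statements hold for $(U,F)$, and likewise for $(W,F^*)$.
\begin{itemize}
\item[(i)] $U(x)\le\max_{|\nu|\le1}F(x,\nu)$.
\item[(ii)] Let $t\in\R$ and $S=\{U\ge t\}$. Let $\psi$ be $C^{1,1}$ near $\bar x\in S$, with $\nabla\psi(\bar x)\ne0$. If $\psi|_S$ has a local minimum at $\bar x$, then $F(\bar x,\nabla\psi(\bar x)/|\nabla\psi(\bar x)|)\ge t$.
\end{itemize}
\end{lemma}

\begin{proof}
Estimate \eqref{EqCrude} gives (i), and shows that $u_N/N$ is locally bounded above, uniformly in $N$.

For (ii), replace $\psi$ by a tangent paraboloid lying above it and subtract a constant. We may then assume, on every small closed ball $B$ centered at $\bar x$, that $\psi$ is smooth, $\nabla\psi\neq0$, and $\psi>\psi(\bar x)=0$ on $S\setminus\{\bar x\}$. Choose $\eps>0$ so that the compact set $K=\partial B\cap\{\psi\le\eps\}$ misses $S$. For small $b>0$ we have $\sup_KU<t-b/\eps$.

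Let $\varphi=b/(\eps-\psi)$. Along a subsequence, the maximum of $4u_N/N-\varphi$ over $B\cap\{\psi<\eps\}$ is at least $t-b/\eps-o(1)$. For large $N$ it is therefore attained at an interior point $x_N$ of $B$, and $\varphi(x_N)$ stays bounded. Apply \eqref{EqTest} to $N\varphi/4$ and divide by $N$. The gradient of this test function tends to infinity in the direction of $\nabla\psi$, and the logarithmic term is $o(N)$. At a limit point $x\in B$ of $(x_N)$ we obtain $t-b/\eps\le F(x,\nabla\psi(x)/|\nabla\psi(x)|)$. Let $b\to0$ and shrink $B$.
\end{proof}

\subsection{A front tangent to the axis}

Set $\Lambda=r^{-1/2}$, $\kappa=\sqrt{|l_3|/l_1}$, $H=\sqrt{8/|l_3|}$, $h_0=-\Lambda/3$ and $\theta_1=\arctan(3\kappa)$. Define
\[
G(X,h,\theta)=F(Xe_1+he_3,\ \cos\theta\,e_1+\sin\theta\,e_3).
\]
For $|X|\le2\kappa\Lambda$ and $|h|\le\Lambda$, formula \eqref{EqF} gives
\begin{equation}\label{EqG}
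G=\tfrac12(l_1X^2+l_3h^2)-\sin\theta+O(\sqrt r),\qquad\partial_\theta G=-\cos\theta+O(\sqrt r).
\end{equation}
Hence, for $|\theta|\le\arctan(3\kappa+1)$ and $\theta\le\theta'\le\pi/2$,
\begin{equation}\label{EqMono}
C^{-1}(\theta'-\theta)\le G(X,h,\theta)-G(X,h,\theta')\le2(\theta'-\theta).
\end{equation}

\begin{lemma}\label{LemFront}
For small $r$, there are $t\in[-2,1]$, $h_*\in[0,H/\sqrt2]$, and functions $X\ge0$ and $\theta\in[0,\theta_1]$ of $h\in[-\Lambda,H]$ with the following properties.
\begin{itemize}
\item[(i)] $X'=-\tan\theta$, $X(-\Lambda)=2\kappa\Lambda$, the function $\theta$ is $C\Lambda$-Lipschitz, and $X=\theta=0$ on $[h_*,H]$.
\item[(ii)] $G(X,h,\theta)\ge t$ on $[-\Lambda,h_*]$, and $G(X,h,\theta)\le t$ on $[h_0,H]$.
\item[(iii)] $X\ge\Lambda/C$ on $[h_0,h_0/2]$, and $X\le C$ on $[-2,H]$.
\item[(iv)] The interval $J=\{h\le h_*:X(h)\le2r^{9/10}\}$ has length $O(r^{3/10})$.
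\end{itemize}
\end{lemma}

\begin{proof}
For $0\le X\le2\kappa\Lambda$, let $\Theta_t(X,h)$ be $0$ if $G(X,h,0)<t$, be $\theta_1$ if $G(X,h,\theta_1)>t$, and otherwise be the solution $\theta\in[0,\theta_1]$ of $G(X,h,\theta)=t$. For $X<0$ set $\Theta_t(X,h)=\Theta_t(0,h)$. By \eqref{EqMono}, this function is $C\Lambda$-Lipschitz in $(X,h,t)$. The solution of
\[
X'=-\tan\Theta_t(X,h),\qquad X(-\Lambda)=2\kappa\Lambda
\]
is nonincreasing and depends continuously on $t$.

For $t=1$ we have $\Theta_t=0$ when $X<\sqrt{2/l_1}$, so $X(H)>0$. For $t=-2$ we have $\Theta_t=\theta_1$ when $X\ge2\kappa|h|$, so $X\le2\kappa|h|$ for $h\le0$, and $X(H)\le0$. Choose $t$ with $X(H)=0$. Set $\theta(h)=\Theta_t(X(h),h)$, and let $h_*$ be the first zero of $X$. Then (i) holds.

Since $X$ is not constant just before $h_*$, we have $G(0,h_*,0)\ge t\ge-2$, so $|h_*|\le H/\sqrt2$. Since $\theta=0$ on $[h_*,H]$, we have $G(0,h,0)\le t$ there. As $G(0,h,0)=\frac12(l_3h^2-r^2\beta_1)$, it follows that $G(0,h_*,0)=t$ and $h_*\ge0$.

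The function $g(h)=G(X(h),h,0)-t$ is positive at $-\Lambda$ and vanishes at $h_*$. On a component of $\{g<0\}$ in $[-\Lambda,h_*]$, the function $X$ would be constant, so $g$ would be concave and vanish at both ends. This is impossible. Hence $g\ge0$ on $[-\Lambda,h_*]$, which gives the first half of (ii).

The function $\bar g(h)=G(X(h),h,\theta_1)-t$ is negative on $[h_*,H]$. On a component of $\{\bar g>0\}$ we have $X'=-3\kappa$ and $\bar g''=8|l_3|>0$, so $\bar g$ cannot vanish at both ends. The only component therefore starts at $-\Lambda$, and on it $X=-\kappa(\Lambda+3h)$. It ends before $-2\Lambda/5<h_0$, where this formula and \eqref{EqG} would give $\bar g<0$. This proves the second half of (ii). By (ii) and \eqref{EqG},
\begin{equation}\label{EqHyp}
l_1X^2=|l_3|h^2+O(1)\qquad\text{on }[h_0,h_*],
\end{equation}
which gives (iii).

On $J$ we have $0\le g\le2\theta\le-2X'$ by (ii) and \eqref{EqMono}, so $\int_Jg\le4r^{9/10}$. Also $g=\frac12|l_3|(h_*^2-h^2)+O(r^{9/5})$ on $J$, and $|J|\le\Lambda$. Thus $\int_J|h^2-h_*^2|\ud h=O(r^{9/10})$. The integral over $J$ of the modulus of a monic quadratic is at least $|J|^3/C$, and (iv) follows.
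\end{proof}

\subsection{The potential at the neck}

Let $t,h_*,X,\theta$ be given by Lemma~\ref{LemFront}, and set $x_*=h_*e_3$. The next two lemmas hold for all small $r$, whatever the sequence $N\to\infty$.

\begin{lemma}[Lower bound on the axis]\label{LemLower}
We have $\liminf_{N\to\infty}4u_N(x_*)/N\ge t$.
\end{lemma}

\begin{proof}
For $h\in[-\Lambda,h_*]$, set
\[
x=Xe_1+he_3,\qquad\nu=\cos\theta\,e_1+\sin\theta\,e_3,\qquad\tau=-\sin\theta\,e_1+\cos\theta\,e_3,\qquad y=x+r\nu .
\]
Almost everywhere $y'=(1/\cos\theta+r\theta')\tau$, a positive multiple of $\tau$. The vector $r\nabla Q_0(x)=r\alpha_1Xe_1+(1+r\alpha_3h)e_3$ has nonnegative components and equals $e_3+O(\sqrt r)$. Hence $\nabla Q_0(x)=a\nu+b\tau$ with $a,b\ge0$. If $|\omega|=1$ and $\langle\omega,\tau\rangle\ge0$, convexity gives
\[
Q_0(y+r\omega)\ge Q_0(x)+r\langle a\nu+b\tau,\nu+\omega\rangle\ge Q_0(x).
\]
For such $\omega$, Lemma~\ref{LemFront}(ii) yields
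\begin{equation}\label{EqForward}
F^*(y,\omega)\le Q_1(y)-Q_0(x)=-G(X,h,\theta)\le-t .
\end{equation}

Fix $t'>-t$. We claim that the curve $y$ avoids the closed set $S^*=\{W\ge t'\}$, which we may assume nonempty. Let $d(h)$ be the distance from $y(h)$ to $S^*$. Lemma~\ref{LemLimit}(i) gives $W(y(-\Lambda))\le-\frac32|l_3|\Lambda^2+C$, so $d(-\Lambda)>0$.

Suppose $d(h)>0$, and let $z=y(h)+d(h)\omega$ be a nearest point of $S^*$. Lemma~\ref{LemLimit}(ii), with $\psi=|\cdot-y(h)|^2$, gives $F^*(z,\omega)\ge t'$. By \eqref{EqForward} and uniform continuity, there is $d_0>0$ such that $d(h)\le d_0$ implies $\langle\omega,\tau\rangle<0$. At almost every such $h$ we get $d'=-\langle\omega,y'\rangle>0$. So the Lipschitz function $d$ never vanishes, as claimed.

Letting $t'\to-t$, we obtain $W(x_*+re_1)\le-t$. For $|z-x_*|<r$, the inequality $u_N(x_*)\ge-v_N(z)-k(z-x_*)$ gives $\liminf4u_N(x_*)/N\ge-W(z)$. Let $z\to x_*+re_1$ and use the upper semicontinuity of $W$.
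\end{proof}

\begin{lemma}[Upper bound beside the axis]\label{LemUpper}
If $|h-h_*|\le r$, then $U(re_2+he_3)<t$.
\end{lemma}

\begin{proof}
Write $x=(\xi,\eta,h)$ with $\xi=(x_1,x_4,\dots,x_n)$, $\eta=x_2$ and $h=x_3$. Set $h_1=h_*+2r$ and $S=\{U\ge t\}$.

\textbf{Step 1: the barrier.}
Since $|h_0|\gg\log(1/r)$, and by Lemma~\ref{LemFront}(iv), there is a smooth function $\Delta>0$ on $[h_0,h_1]$ such that:
\begin{itemize}
\item $\Delta(h_0)=1$, $\Delta(h_0/2)=r^3$, and $-\Delta\le\Delta'\le0$ on $[h_0,h_0/2]$;
\item $0\le\Delta'\le r^{7/4}$ on $[h_0/2,h_1]$, with $\Delta'=r^{7/4}$ wherever $X\le2r^{9/10}$;
\item $\Delta(h_1)=O(r^{7/4+3/10})=o(r^2)$.
\end{itemize}
Let $q_0\in(0,1)$ be a small constant, chosen below independently of $r$. Let $q(h)$ be smooth, equal to $0$ for $h\le-2$ and to $q_0$ for $h\ge-1$, with $0\le q'\le2q_0$. Define
\[
\Xi(\eta,h)=X(h)-\Delta(h)+q(h)\frac{\eta^2}{1+\eta^2},\qquad\Omega=\{h_0\le h<h_1,\ |\xi|<\Xi(\eta,h)\}.
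\]
Also define the angle $\bar\theta(h)$ by $\tan\bar\theta=\tan\theta+\Delta'$. At the points of the statement, $\xi=0$ and $\Xi\ge q_0r^2/2-o(r^2)>0$. These points lie in $\Omega$, so it suffices to prove that $S\cap\Omega$ is empty. Suppose that it is not.

\textbf{Step 2: a contact point.}
By Lemma~\ref{LemLimit}(i) and $l_2<0$, the set $S\cap\overline\Omega$ is compact. It does not meet $\{h=h_0\}$. Indeed, there $|\xi|\le X-1$, so \eqref{EqHyp} and Lemma~\ref{LemFront}(iii) give
\[
F\le\tfrac12l_1(X-1)^2+\tfrac12l_3h_0^2+2\le C-l_1X<t .
\]
For $\eps>0$, the locally $C^{1,1}$ function
\[
\psi_\eps=\frac1{h_1-h}+\frac\eps{\Xi^2-|\xi|^2}
\]
therefore attains its minimum over $S\cap\Omega$ at an interior point $x_\eps$ of $\Omega$. Along a subsequence $\eps\to0$, these points converge to some $\bar x\in\overline\Omega$ with $\bar x_3<h_1$. The vector $\nabla\psi_\eps(x_\eps)$ is a positive multiple of
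\[
\mathbf n_\eps=\big(\xi/\Xi,\ -\partial_\eta\Xi,\ -\partial_h\Xi+\lambda_\eps\big),
\]
where $\lambda_\eps>0$, and $\lambda_\eps\to\infty$ if $|\xi|<\Xi$ at $\bar x$. By Lemma~\ref{LemLimit}(ii),
\begin{equation}\label{EqContact}
F(x_\eps,\mathbf n_\eps/|\mathbf n_\eps|)\ge t\qquad\text{whenever }\mathbf n_\eps\ne0 .
\end{equation}

\textbf{Step 3: the case $X(\bar x_3)<2r^{9/10}$.}
We work at $x_\eps=(\xi,\eta,h)$ with $\eps$ small. There $q=q_0$, $q'=0$ and $\Delta'=r^{7/4}$. The last component of $\mathbf n_\eps$ exceeds $\tan\bar\theta>0$. Since $|\xi/\Xi|\le1$ and $|\partial_\eta\Xi|\le2q_0|\eta|$, the vector $\nu=\mathbf n_\eps/|\mathbf n_\eps|$ satisfies
\[
\nu_3\ge\sin\bar\theta-2q_0^2\eta^2 .
\]
Moreover $|\xi|\le2r^{9/10}+q_0\min(\eta^2,1)$ and $r\beta_2|\eta|\le\frac14|l_2|\eta^2+Cr^2$. Inserting these bounds in \eqref{EqF} gives
\[
F(x_\eps,\nu)\le\tfrac12l_3h^2-(1+r\beta_3h)\sin\bar\theta+Cr^{9/5}+\big(Cq_0-\tfrac14|l_2|\big)\eta^2 .
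\]
The first two terms equal $G(X,h,\bar\theta)+O(r^{9/5})$, and the last is nonpositive if $q_0$ is small. By \eqref{EqMono} and Lemma~\ref{LemFront}(ii),
\[
F(x_\eps,\nu)\le t-C^{-1}r^{7/4}+Cr^{9/5}<t,
\]
which contradicts \eqref{EqContact}.

\textbf{Step 4: the case $X(\bar x_3)\ge2r^{9/10}$.}
We work at $\bar x=(\xi,\eta,h)$. Here $\Xi\ge X-\Delta\ge r^{9/10}$. Either $|\xi|=\Xi$ or $\lambda_\eps\to\infty$, so $\mathbf n_\eps$ stays away from $0$. In the limit, \eqref{EqContact} gives $F(\bar x,\nu)\ge t$. Either $\nu=e_3$, or $|\xi|=\Xi$ and $\nu$ is the direction of $(\xi/\Xi,-\partial_\eta\Xi,-\partial_h\Xi+\lambda)$ for some $\lambda\ge0$.

The value of $F$ does not decrease if we replace $\xi$ by $\Xi e_1$, both in $\bar x$ and in the formula for $\nu$. This is clear if $\nu=e_3$. Otherwise, let $\mu\in(0,1]$ be the length of the $\xi$-component of $\nu$. The contribution of $\xi$ to \eqref{EqF} is a convex combination of the numbers
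\[
\tfrac12l_j\Xi^2-\beta_j\big(r\Xi\mu+\tfrac12r^2\mu^2\big),\qquad j\ne2,3 .
\]
By \eqref{EqOrder} and $\Xi\ge r^{9/10}\gg r$, the largest is the one with $j=1$.

After this replacement, define $\hat\theta\in[\bar\theta,\pi/2]$ by $\tan\hat\theta=\tan\bar\theta+\lambda$, with $\hat\theta=\pi/2$ if $\nu=e_3$. The quantities
\[
\Xi-(X-\Delta),\qquad\nu_1-\cos\hat\theta,\qquad\nu_3-\sin\hat\theta,\qquad\eta\nu_2
\]
are $O(q_0\eta^2)$. They vanish for $h\le-2$, while $X,|h|\le C$ for $h\ge-2$. For small $q_0$, \eqref{EqF} and \eqref{EqMono} thus give
\[
t\le G(X-\Delta,h,\hat\theta)+\big(Cq_0-\tfrac12|l_2|\big)\eta^2\le G(X-\Delta,h,\bar\theta)\le G(X-\Delta,h,\theta)+2(\Delta')_- ,
\]
where $(\cdot)_-$ is the negative part. On the other hand,
\[
G(X,h,\theta)-G(X-\Delta,h,\theta)=\Delta\big(\tfrac12l_1(2X-\Delta)-r\beta_1\cos\theta\big)\ge\tfrac12l_1X\Delta .
\]
As $G(X,h,\theta)\le t$, we conclude that $l_1X\Delta\le4(\Delta')_-$. This is impossible for small $r$, because $(\Delta')_-\le\Delta$, and $(\Delta')_-$ vanishes unless $X\ge\Lambda/C$.
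\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThMain}]
Fix $r$ so small that Lemmas~\ref{LemFront}, \ref{LemLower} and \ref{LemUpper} hold, and let $L=\R e_3$. We claim that for large $N$ there is no $y\in L$ with $(x_*,y)\in\Gamma_N$.

Otherwise there are such points $y_N$ along a sequence $N\to\infty$, and we may assume that $y_N\to\bar y\in L$, with $|\bar y-x_*|\le r$. Define $U$ along this sequence. For $|x-\bar y|<r$,
\[
u_N(x)\ge-v_N(y_N)-k(y_N-x)\ge u_N(x_*)-k(y_N-x),
\]
and the last term is bounded for large $N$. By Lemma~\ref{LemLower}, $U\ge t$ on the open ball of center $\bar y$ and radius $r$. By upper semicontinuity $U(\bar y+re_2)\ge t$, which contradicts Lemma~\ref{LemUpper}. This proves the claim.

Normalizing the masses does not change $\Gamma_N$, and $Q_0,Q_1$ are even in every coordinate other than $x_3$. By Lemma~\ref{LemGeo}(ii), the geodesic between the measures $\Gs(-\Sigma_ie_3/r,\Sigma_i/N)$, for the length $\bar\delta=2r/\pi$, is torn for all large $N$. A dilation by $\sqrt N$ gives the theorem, with $\delta=\sqrt N\,\bar\delta$ and $m_i=-\Sigma_ie_3/(r\bar\delta)$.
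\end{proof}

\section{Summary and future directions}

The failure of the MTW condition found in \cite{GGV} is visible on Gaussian measures. Smoothness and uniform log-concavity of the two densities therefore guarantee neither a continuous WFR map nor a geodesic with full support. For smooth densities, Caffarelli's ordering of the Hessians guarantees both. For commuting covariances whose difference has rank at least three, this ordering is also necessary if the means and the length scale are arbitrary.

We have not classified the remaining unordered pairs. If the covariances do not commute, the reflections used in Lemma~\ref{LemGeo} are lost. If their difference has rank two, Theorem~\ref{ThCenter} gives tearing for very eccentric planar pairs, but Section~\ref{SecMain} needs two eigenvalues of the same sign. In particular, we do not know whether the WFR map between two nearly isotropic Gaussians in the plane is always continuous.

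\end{document}
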